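# Correlation Beyond the Entropies on the Multiple Access Channel with Feedback and Full Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ong and Motani code for the multiple access channel with feedback and correlated sources by treating a source as if it consisted of a common part and two private parts with the same entropies. We ask when this substitution preserves the *optimal* rate. We answer for all finite-alphabet sources and connected channels when all three nodes must decode, a model that includes perfect feedback and the two-way channel. Among sources with given entropies, the common-part source is the hardest. Any other source is strictly easier, except in exactly two cases: its components are independent given their common part, or the common-part source already meets the cut-set bound. The gain comes from secure two-party sampling, although nothing has to be kept secret. Moreover, of two sources with equal entropies, the first is at least as easy on every channel if and only if it can securely sample the second at rate one, with the samples disclosed one at a time.

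## 1 Introduction

Two sensors observe correlated data, overhear each other, and report to a sink. Ong and Motani [1], [2] call this the multiple access channel with feedback and correlated sources (MACFCS). They derive their decode-forward region for a *common-part source*
$$S_1=(D,E),\qquad S_2=(D,F),\qquad D,E,F\text{ independent},$$
and observe that the region carries over to any source with the same entropies. We ask whether the best possible performance carries over too.

All alphabets are finite, and logarithms are to base 2. The source $S=(S_1,S_2)$ is i.i.d., and the channel $p^*(y_1,y_2,y_3|x_1,x_2)$ is memoryless. A $(k,n)$ code uses the channel $n$ times, and node $i\in\{1,2\}$ computes its $t$-th input from $S_i^k$ and $Y_i^{t-1}$. We require *full decoding*: nodes 1 and 2, as well as the destination (node 3), must recover $(S_1^k,S_2^k)$. The *cost* $\kappa(S)$ is the infimum of all $c$ for which $(k,\lfloor ck\rfloor)$ codes have vanishing error probability.

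Throughout, the channel is *connected*: each of $I(X_1;Y_2|X_2)$, $I(X_2;Y_1|X_1)$ and $I(X_1,X_2;Y_3)$ is positive for some input law.

Two classical problems are special cases. With *perfect feedback*, $Y_1=Y_2=Y_3$, full decoding is no restriction, because the source nodes can run the destination's decoder. Shannon's *two-way channel* is obtained by giving node 3 high-capacity noiseless links from both source nodes.

The *profile* of a source is
$$\mathbf H(S)=\big(H(S_1|S_2),\,H(S_2|S_1),\,H(S_1,S_2)\big).$$
Profiles fill the cone $\mathcal K=\{v\in\mathbb R^3: v_1,v_2\ge0,\ v_3\ge v_1+v_2\}$. Let $B(v)$ be a common-part source with profile $v$, and put $S^\circ=B(\mathbf H(S))$. By Lemma 2 below, $\kappa(S^\circ)$ is the cost of the best channel code for two private messages and a common message of rates $H(S_1|S_2)$, $H(S_2|S_1)$ and $I(S_1;S_2)$.

For a law $p(u,x_1,x_2)$, put
$$\mathbf I(p)=\big(I(X_1;Y_2|X_2,U),\,I(X_2;Y_1|X_1,U),\,I(X_1,X_2;Y_3)\big).$$
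Vector inequalities are coordinatewise. With $U$ constant, the standard cut-set bound reads
$$\kappa(S)\ge\kappa_{\rm cut}(S):=\min\{c:\mathbf H(S)\le c\,\mathbf I(p)\text{ for some }p(x_1,x_2)\}.\tag{1}$$
As in [17], we call $S$ *resolvable* if $S_1$ and $S_2$ are independent given a variable that is a function of each of them. For example, a binary pair is resolvable only if its bits are independent or determine each other.

Without feedback, Slepian and Wolf [3] solved the common-part case. Cover, El Gamal and Salehi [5] showed that it can help to map correlated sources directly to channel inputs. Decode-forward with feedback is due to Cover and Leung [6], Carleial [7] and Willems [8]. Amir and Steinberg [12] studied correlated sources with cribbing encoders.

For two-way channels, Shannon [9] exhibited a source that is matched to the channel and attains his outer bound. Gündüz *et al.* [10] and Weng, Alajaji and Linder [11] gave general joint coding schemes. The latter also proved separation theorems for symmetric channels, on which Shannon's inner and outer bounds agree.

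These works give sufficient conditions for separation and particular examples of its failure. We know of no earlier criterion that covers every source and channel in either special case. Our criterion compares with the true capacity region, although that region is unknown in general.

### 1.1 Coding with Secure Sampling

If the nodes correlate their inputs through a shared variable $U$, the rate from node 1 to node 2 drops from $I(X_1;Y_2|X_2)$ to $I(X_1;Y_2|X_2,U)$. The loss disappears if node 2 knows nothing about $X_1$ beyond what $X_2$ reveals. This is the requirement of secure two-party sampling, and every non-resolvable source makes such sampling possible [13]–[16].

The obstacle is that secure protocols need a great deal of communication, which must cross the same channel. Section 2 shows that this communication costs nothing. The protocol's coins are taken from data that must be delivered anyway, so its messages count as progress. This resembles bits-back coding [19]. The stock of data is borrowed, and is then removed by a cancellation argument of the kind used for resource inequalities [18].

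### 1.2 Comparison of Sources

Section 3 proves that $\kappa(S)\le\kappa(S^\circ)\le2\kappa(S)$ and determines exactly when the first inequality is an equality. Section 4 shows that sequential sampling with controlled leakage characterizes when one source is at least as easy as another on every channel.

## 2 Coding with Secure Sampling

In a $(k,N)$ *dealing protocol*, node $i$ starts with $S_i^k$ and a finite-valued private coin. For $t=1,\dots,N$, three things happen.

1. The nodes hold a finite conversation over an imaginary noiseless link.
2. Node $i$ computes a symbol $M_{it}$ from its view $V_{it}$, that is, from everything it has seen so far.
3. The *hand* $M_t=(M_{1t},M_{2t})$ is shown to both nodes.

The *mean law* of the protocol is $\frac1N\sum_tP_{M_t}$, and its *equivocation* is
$$\mathbf e=\frac1N\sum_{t=1}^N\big(H(M_{1t}|V_{2t}),\,H(M_{2t}|V_{1t}),\,H(M_t|M^{t-1})\big).$$
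Let $\rho>0$ be rational. We say that $S$ *deals $T$ at rate $\rho$ with leakage* $\ell\in\mathbb R^3$ if some sequence of protocols with $N=\rho k$ has mean laws tending to $P_T$ and $\liminf\mathbf e\ge\mathbf H(T)-\ell$. The dealing is *secure* if $\ell=0$.

Ordinary secure sampling [17], in which all hands are produced before any is shown, gives secure dealing. Any smaller rational rate is obtained by repeating a protocol and leaving some source symbols unused.

Every source deals a resolvable $T$ securely at every rate. Node 1 draws the common variable and announces it, and each node then draws its own symbol conditionally on that variable.

### 2.1 An Achievable Rate Region

**Theorem 1** *Consider a connected MACFCS with full decoding. Fix $p(u,x_1,x_2)$, and suppose that $S$ deals $T=((U,X_1),(U,X_2))$ at rate $\rho$ with leakage $\ell$. Then, for every $v\in\mathcal K$,*
$$\mathbf H(S)\le\rho\,(\mathbf I(p)-\ell)+v\quad\Longrightarrow\quad\kappa(S)\le\rho+\kappa(B(v)).\tag{2}$$
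*In particular, $\kappa(S)\le\rho$ if the dealing is secure and*
$$H(S_1|S_2)\le\rho I(X_1;Y_2|X_2,U),\tag{3a}$$
$$H(S_2|S_1)\le\rho I(X_2;Y_1|X_1,U),\tag{3b}$$
$$H(S_1,S_2)\le\rho I(X_1,X_2;Y_3).\tag{3c}$$

The length of the conversation does not appear. If $X_1-U-X_2$ is a Markov chain, then $T$ is resolvable and (3) is the usual decode-forward region. With $U=(W_0,W_1,W_2)$, this contains Theorem 1 of [1]. The new cases are those without the Markov chain.

The rest of this section proves Theorem 1.

### 2.2 Reductions Between Sources

We allow a source $A=(A_1,A_2|Z)$ to have side information $Z$ known in advance to all three nodes. Its profile is then conditioned on $Z$. We write $(A|M)$ when $M$ is added to the side information, $A\oplus A'$ for two independent sources sent together, $mA$ for $m$ independent copies, and $\varnothing$ for a constant source.

Codes may use randomness shared by all nodes, since it can be fixed afterwards. In particular, the nodes can generate dummy samples of any source. We have
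$$\kappa(A)\le\kappa(A\oplus A')\le\kappa(A)+\kappa(A'),\qquad \kappa(mA)=m\kappa(A),\qquad \kappa(A)\le L\,H(A_1,A_2|Z),\tag{4}$$
where $L$ depends only on the channel. The last bound uses connectedness. Either source node can send a message to the other at a positive rate, and the two can then send it jointly to node 3.

**Lemma 1** *(a) For fixed alphabets, $\kappa$ is upper semicontinuous in the law of the source.*

*(b) If $\bar A$ has the average of the laws of $A^{(1)},\dots,A^{(N)}$, then for every source $Q$,*
$$\kappa(A^{(1)}\oplus\dots\oplus A^{(N)}\oplus Q)\le\kappa(N\bar A\oplus Q).$$

*Proof.* (a) Take a $(k,n)$ code for $A$ with $k\ge1/\delta$, $n/k\le\kappa(A)+\delta$ and error probability at most $\delta$. On any source within total variation $\delta/k$ of $A$, its error probability is at most $2\delta$. Run it independently on many blocks. By Fano's inequality, each node has $O(\delta k)$ bits of uncertainty per block. By the Slepian–Wolf theorem [4], bin indices of $O(\delta k)$ bits per block from each source node remove this uncertainty. Delivering them costs $O(\delta)$ per source symbol.

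(b) Use a code for $N\bar A\oplus Q$ with block length $\lceil(1+\delta)k\rceil$. For each of its $\bar A$-slots, draw a shared uniform index $j\in\{1,\dots,N\}$ and insert the next unused sample of $A^{(j)}$. Use dummy samples once the $k$ real ones run out, and pad $Q$ likewise. The slots are i.i.d. with the law of $\bar A$. With probability tending to one, all real samples are inserted. ∎

**Lemma 2** *Let $B$ be a common-part source with parts $D,E,F$. Reliable codes for $B\oplus Q$ can deliver $Q$ together with three messages, known respectively to node 1, to node 2 and to both, at rates below $H(E)$, $H(F)$ and $H(D)$. The messages may depend arbitrarily on each other and on $Q$.*

*Consequently, if $B$ and $B'$ are common-part sources with $\mathbf H(B)\le\mathbf H(B')$, then $\kappa(B\oplus Q)\le\kappa(B'\oplus Q)$.*

*Proof.* Draw three independent shared codebooks, i.i.d. from $P_E$, $P_F$ and $P_D$. The selected codewords have exactly the law of $B^k$ and are independent of the messages and of $Q^k$. The code therefore delivers them. With probability tending to one, each occurs only once in its codebook and so identifies its message.

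For the second claim, increase the entropy of each part of $B'$ by $\delta$, at a cost of at most $3L\delta$. Compress the parts of $B$. The two private descriptions fit into the private messages. The common description can be split over the room left in all three messages. Let $\delta\to0$. ∎

For $v\in\mathbb R^3$ and $\lambda\ge0$, we write $A\preceq A'+[v;\lambda]$ if
$$\kappa\big(A\oplus B(u)\oplus Q\big)\le\lambda+\kappa\big(A'\oplus B(u+v)\oplus Q\big)\tag{5}$$
for every source $Q$ and every $u$ with $u,u+v\in\mathcal K$. We call such $u$ admissible. We omit $\lambda$ if it is zero, and we omit the bracket if $v$ is zero too.

The vector $v$ may have negative entries, and $B(u)$ is the borrowed stock of data. The next lemma shows that the size of the stock is irrelevant.

**Lemma 3** *If (5) holds for one admissible $u$ and every $Q$, then $A\preceq A'+[v;\lambda]$.*

*Proof.* Let $u'$ also be admissible, and put $\tilde A=A\oplus B(u')$ and $\tilde A'=A'\oplus B(u'+v)$. The common-part sources $B(u+v)\oplus B(u')$ and $B(u'+v)\oplus B(u)$ have equal profiles. Hence (5) and Lemma 2 give
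$$\kappa(\tilde A\oplus B(u)\oplus Q)\le\lambda+\kappa(\tilde A'\oplus B(u)\oplus Q)\quad\text{for every }Q.$$
Apply this $m$ times, replacing one copy of $\tilde A$ at a time and absorbing the other copies into $Q$. With (4), we obtain
$$\begin{aligned}m\kappa(\tilde A\oplus Q)&\le\kappa(m\tilde A\oplus B(u)\oplus mQ)\\&\le m\lambda+\kappa(m\tilde A'\oplus B(u)\oplus mQ)\\&\le m\lambda+m\kappa(\tilde A'\oplus Q)+\kappa(B(u)).\end{aligned}$$
Divide by $m$ and let $m\to\infty$. ∎

Since $\mathcal K$ is a cone with nonempty interior, a single $u$ is admissible for any finite set of vectors. Lemmas 2 and 3 and (4) thus give the following rules.

- Relations can be chained, or added under $\oplus$. Their brackets add.
- The vector $v$ may be increased coordinatewise.
- A relation $jA\preceq jA'+[jv;j\lambda]$ may be divided by the integer $j$.
- A relation that holds with $v+\delta(1,1,3)$ for every $\delta>0$ holds with $v$.
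- For $u\in\mathcal K$, we have $A\preceq(A\oplus B(u))+[-u]$.

### 2.3 Encoding and Decoding

We need two block Markov constructions. Each runs a given code a fixed number of times while its block length grows. We analyze an ideal system in which all earlier estimates are replaced by the true values. The real system agrees with it until the first error, so a union bound applies. Inputs missing in the first and last runs are dummies.

Let $A=(A_1,A_2|Z)$, let $M_i$ be a function of $(A_i,Z)$, and let $M=(M_1,M_2)$. Then
$$\mathbf H(A)-\mathbf H(A|M)=\big(H(M_1|A_2,Z),\,H(M_2|A_1,Z),\,H(M|Z)\big).\tag{6}$$

**Lemma 4** $A\preceq(M_1,M_2|Z)\oplus(A|M)$.

*Proof.* Split the data into $b$ blocks, and run a code for $(M_1,M_2|Z)\oplus(A|M)\oplus Q$ a total of $b+1$ times. Run $j$ carries $M$ and $Q$ from block $j$, and $A$ from block $j-1$. The side information $M$ of block $j-1$ was delivered to all nodes in the preceding run. The three inputs are independent and have the required laws. Letting $b\to\infty$ proves (5) with $u=0$. ∎

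**Lemma 5** *(a) $A\preceq(A|M)+[\mathbf H(A)-\mathbf H(A|M)]$.*

*(b) For $T$ as in Theorem 1, $T\preceq\varnothing+[\mathbf H(T)-\mathbf I(p);1]$.*

*Proof.* We treat the two parts together. In (a), let $\lambda=0$ and let $Y_1,Y_2,Y_3$ be constants. In (b), let $\lambda=1$, $A=M=T$, and let $Z$ be constant. The nodes then begin by sending every pair $(X_1,X_2)$ uncoded, and $Y_1,Y_2,Y_3$ are the resulting outputs. Note that $(T|T)$ needs no transmission.

In both cases, the vector in the bracket is
$$w=\big(H(M_1|A_2,Z,Y_2),\,H(M_2|A_1,Z,Y_1),\,H(M|Z,Y_3)\big).$$
Put $R_1=w_1$, $R_2=w_2$ and $R_0=d+w_3-w_1-w_2$, where $d\ge0$ is so large that $R_0\ge H(M)$. Take $u=(0,0,d)$, so that $B(u)$ is a variable $D$ known to both source nodes.

Fix $\delta>0$ and reliable codes for
$$(A|M)\oplus B\big(u+w+2\delta(1,1,3)\big)\oplus Q.$$
By Lemma 2, they can carry three messages of rates $R_i+\delta$, with fresh codebooks in each run. We send $b$ blocks of $A\oplus B(u)\oplus Q$, each of length $k$, in $b+2$ runs.

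Three random binnings are drawn independently.

1. For $i=1,2$, the sequence $(M_i^k,D^k)$ receives an index $J_i$ of rate $R_i+\delta$.
2. The sequence $(M^k,D^k)$ receives an index $J_0$ of rate $R_0+\delta$.

Run $j$ carries the following data.

1. The indices $J_1,J_2$ of block $j$, as private messages.
2. The index $J_0$ of block $j-1$, as the common message.
3. The source $(A|M)$ from block $j-2$, and $Q$ from block $j$.

Block $j$ is decoded in three steps.

1. After run $j$, node 2 recovers $M_1^k$ from $J_1$ and $(A_2^k,Z^k,Y_2^k,D^k)$. This succeeds because $R_1+\delta>w_1$. Node 1 recovers $M_2^k$ in the same way. Both can now compute $J_0$.
2. After run $j+1$, node 3 recovers $(M^k,D^k)$ from $J_0,J_1,J_2$ and $(Z^k,Y_3^k)$. The Slepian–Wolf condition for a nonempty subset of the three binned sequences is that their total rate exceed their entropy given the others and the side information. For a subset omitting sequence 0, that entropy is zero. For a proper subset containing sequence 0, the variable $D$ is known, so the entropy is at most $H(M)\le R_0$. For the whole set, it is $w_3+d=R_0+R_1+R_2$. All conditions hold.
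3. All nodes now know $M^k$, so run $j+2$ delivers $(A_1^k,A_2^k)$.

Let $k\to\infty$ and then $b\to\infty$. This proves (5) for one admissible $u$, with $v=w+2\delta(1,1,3)$. Apply Lemma 3 and let $\delta\to0$. ∎

### 2.4 Removing the Conversation

**Lemma 6** *If $S$ deals $T$ at rate $m/r$, in lowest terms, with leakage $\ell$, then*
$$rS\preceq mT+[\,r\mathbf H(S)-m\mathbf H(T)+m\ell\,].$$

*Proof.* Fix a $(k,N)$ protocol in the defining sequence. By padding, we may assume that its messages are bit strings of fixed lengths, sent in a fixed order. Give each message an independent uniform key known to both source nodes. Its *ciphertext* is the sum of the message and the key modulo 2.

Let $A_i$ consist of $S_i^k$, the coin of node $i$, and all keys. Then $A$ is $kS$ together with an independent common-part source, so
$$kS\preceq A+[k\mathbf H(S)-\mathbf H(A)].\tag{7}$$

We now make the ciphertexts and hands public in chronological order. At each moment, node $i$ can compute its view from $A_i$ and what is already public. We may therefore apply Lemma 5(a) to each ciphertext and Lemma 4 to each hand. At the end, we apply Lemma 5(a) to all of $A$.

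During this process, the profile falls from $\mathbf H(A)$ to zero. Each use of Lemma 5(a) adds the corresponding fall to the bracket, whereas Lemma 4 adds nothing. Let $Z_t$ be the public information just before hand $t$ is shown. By (6),
$$A\preceq\bigoplus_{t=1}^N(M_{1t},M_{2t}|Z_t)+\Big[\mathbf H(A)-\sum_t\Delta_t\Big],\tag{8}$$
where
$$\Delta_t=\big(H(M_{1t}|A_2,Z_t),\,H(M_{2t}|A_1,Z_t),\,H(M_t|Z_t)\big).$$

The ciphertexts in $Z_t$ and the unused keys are jointly independent of the source symbols and coins. The latter determine the entire unencrypted run. Also, $(A_i,Z_t)$ is equivalent to $V_{it}$ together with these ciphertexts and unused keys. It follows that
$$\Delta_t=\big(H(M_{1t}|V_{2t}),\,H(M_{2t}|V_{1t}),\,H(M_t|M^{t-1})\big),$$
and so $\sum_t\Delta_t=N\mathbf e$.

Let $\bar M$ have the mean law. Combine (7) and (8), ignore the side information $Z_t$, and use Lemma 1(b). After division by the integer $k/r$, we get
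$$rS\preceq m\bar M+[\,r\mathbf H(S)-m\mathbf e\,].$$
Fix $\delta>0$. Far enough along the sequence of protocols, we may replace $\mathbf e$ by the smaller vector $\mathbf H(T)-\ell-\delta(1,1,3)$. For each fixed $u$ and $Q$ in (5), Lemma 1(a) then lets us replace $\bar M$ by its limit $T$. Finally, let $\delta\to0$. ∎

*Proof of Theorem 1.* Write $\rho=m/r$. Lemma 6 and $m$ applications of Lemma 5(b) give
$$rS\preceq\varnothing+[\,r\mathbf H(S)-m(\mathbf I(p)-\ell);\,m\,].$$
By hypothesis, the vector may be increased to $rv$. Taking $u=0$ and $Q=\varnothing$ in (5) gives $r\kappa(S)\le m+r\kappa(B(v))$. ∎

## 3 Comparison with the Common-Part Source

### 3.1 When Separation Is Optimal

**Theorem 2** *On every connected MACFCS with full decoding, every source satisfies $\kappa(S)\le\kappa(S^\circ)$. Equality holds if and only if $S$ is resolvable or $\kappa(S^\circ)=\kappa_{\rm cut}(S)$.*

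We use the completeness theorem for secure two-party computation [13]–[15], in the form stated in [16, Theorem 1, Corollary 1 and Lemma 1].

> Let $S$ be non-resolvable, let $p(x_1,x_2)$ be a law on finite alphabets, and let $\varepsilon>0$. There is a finite protocol, using private coins, noiseless conversation and finitely many samples of $S$, whose outputs $(X_1,X_2)$ have a law within total variation $\varepsilon$ of $p$, and whose final views satisfy
> $$I(X_1;V_2|X_2)+I(X_2;V_1|X_1)\le\varepsilon.$$

*Proof of Theorem 2.* Lemma 5(a) with $M=A=S$ gives $S\preceq\varnothing+[\mathbf H(S)]$. Taking $u=0$ proves $\kappa(S)\le\kappa(S^\circ)$.

If $\kappa(S^\circ)=\kappa_{\rm cut}(S)$, equality follows from (1). If $S$ is resolvable, then $S^\circ$ deals $S$ securely at rate one, and Lemma 6 gives $\kappa(S^\circ)\le\kappa(S)$.

Suppose now that neither condition holds. Every coordinate of $\mathbf H(S)$ is positive, because a source in which one component determines the other is resolvable. Choose a rational $c$ with $\kappa_{\rm cut}(S)<c<\kappa(S^\circ)$. A law $p$ attaining (1) satisfies $\mathbf I(p)>\mathbf H(S)/c$ in every coordinate.

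Apply the completeness theorem to $p$. This gives a dealing protocol with one hand, of some law $p'$, and with leakage
$$\ell=\big(I(X_1;V_2|X_2),\,I(X_2;V_1|X_1),\,0\big).$$
For small enough $\varepsilon$, continuity gives $\mathbf I(p')-\ell\ge\mathbf H(S)/c$. Fix such a protocol. It shows that $S$ deals $p'$ with leakage $\ell$ at some rate $\theta c$, where $\theta\in(0,1)$ is rational. Theorem 1 with $v=(1-\theta)\mathbf H(S)$, together with (4), gives
$$\kappa(S)\le\theta c+(1-\theta)\kappa(S^\circ)<\kappa(S^\circ).\qquad∎$$

With perfect feedback, Slepian–Wolf coding followed by any code for independent messages costs at least $\kappa(S^\circ)$, by Lemma 2. So does decode-forward in the form of [1], since its conditions apply equally to $S^\circ$. For a non-resolvable source, either strategy is therefore optimal only when it meets the cut-set bound.

### 3.2 Two Examples

**The two-way channel.** A common message is of no use here, since its value can be fixed. Thus $\kappa(S^\circ)$ is the cost of Slepian–Wolf coding followed by an optimal adaptive channel code. By Theorem 2, this separation is optimal for a non-resolvable source exactly when the capacity region meets Shannon's outer bound on the ray through $(H(S_1|S_2),H(S_2|S_1))$.

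For the binary multiplying channel, the symmetric capacity is below $0.65$ [20], whereas Shannon's outer bound exceeds $0.69$. Hence *every* non-resolvable source with $H(S_1)=H(S_2)$ beats separation on this channel.

**The binary adder with perfect feedback.** Let $Y=X_1+X_2\in\{0,1,2\}$. Suppose that $\mathbf H(S)=(a,a,s)$ with $s>0$, and let $h_b$ be the binary entropy function. Uniform inputs that differ with probability $1/3$ give $\mathbf I=(h_b(1/3),h_b(1/3),\log3)$. Since $a\le s/2$ and $2h_b(1/3)>\log3$, we have $\kappa_{\rm cut}(S)=s/\log3$.

Put $g(x)=h_b((1-\sqrt x)/2)$. For non-resolvable $S$, we claim that
$$\kappa(S)<\kappa(S^\circ)\iff\frac as>\frac{g(1/3)}{\log3}=0.4694\ldots\tag{9}$$
By Theorem 2, it suffices to decide when $\kappa(S^\circ)=s/\log3$. We follow Willems' calculation [21].

Let $U$ be a uniform bit, and let $X_1,X_2$ be conditionally independent noisy copies of it with crossover probability $(1-1/\sqrt3)/2$. Then $\mathbf I=(g(1/3),g(1/3),\log3)$. By (3), the cut-set bound is attained whenever $a/s\le g(1/3)/\log3$.

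Conversely, take reliable deterministic codes for $S^\circ$ with $n/k\to s/\log3$. Choose a uniform time $t$ and put $U=(t,D^k,X_1^{t-1},X_2^{t-1})$. Fixing $U$ restricts $(E^k,F^k)$ to a product set, so the inputs at time $t$ are conditionally independent. Fano's inequality gives
$$ka\le nH(X_i|U)+o(k)\quad(i=1,2),\qquad ks\le nH(Y)+o(k).$$
Thus the law of $Y$ tends to the uniform law. With $\alpha_i=\mathbb E[(-1)^{X_i}|U]$,
$$\tfrac12\mathbb E[\alpha_1^2+\alpha_2^2]\ge\mathbb E[\alpha_1\alpha_2]=\mathbb E(-1)^Y\to\tfrac13.$$
We have $H(X_i|U)=\mathbb E\,g(\alpha_i^2)$, and $g$ is concave and decreasing. Hence $a\le s\,g(1/3)/\log3$, which proves (9).

### 3.3 The Largest Gap

**Theorem 3** *On every connected MACFCS with full decoding, $\kappa(S^\circ)\le2\kappa(S)$. The constant 2 cannot be lowered, even with perfect feedback.*

*Proof.* Let $p$ attain (1). Take $U=(J,X_J)$, where $J$ is uniform on $\{1,2\}$ and independent of the inputs. Then $X_1-U-X_2$ is a Markov chain, and the resulting information vector is at least $\mathbf I(p)/2$. Theorem 1 gives $\kappa(S^\circ)\le2\kappa_{\rm cut}(S)\le2\kappa(S)$.

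For sharpness, let $X_1$ be a point and $X_2$ a non-vertical line in $\mathbb F_q^2$. All nodes receive $Y=(X_1,X_2)$ if the point is on the line, and an erasure otherwise. Let $S$ be a uniform incident pair. Then $\mathbf H(S)=(1,1,3)\log q$, and uncoded transmission gives $\kappa(S)\le1$.

We first prove an entropy form of the counting argument in [22]. For any law on incident pairs, put $a=H(X_1|X_2)$, $b=H(X_2|X_1)$ and $c=I(X_1;X_2)$. Let $X_1'$ be a conditionally independent copy of $X_1$ given $X_2$, and let $\pi=\Pr(X_1'=X_1)$. Two distinct points determine the line, so
$$2a+b+c=H(X_1,X_1',X_2)\le2(a+c)+\pi\log q.$$
Also, $a=H(X_1'|X_1,X_2)\le1+(1-\pi)\log q$. Together these give $a+b-c\le1+\log q$.

For a general input law, let $\tau$ be the probability of incidence, and compute $a,b,c$ conditionally on incidence. Then $H(Y|X_2)\le1+\tau a$, $H(Y|X_1)\le1+\tau b$ and $H(Y)\ge\tau(a+b+c)$. Therefore
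$$2H(Y|X_2)+2H(Y|X_1)-H(Y)\le5+\log q.\tag{10}$$

We finish with a dependence-balance argument in the manner of [20]. Take reliable deterministic codes for $S^\circ$, and put $U_t=(D^k,Y^{t-1})$. Fano's inequality gives $\sum_tH(Y_t|X_{it},U_t)\ge k\log q-o(k)$ for $i=1,2$. Since the channel is deterministic,
$$\sum_tH(Y_t|U_t)=H(Y^n|D^k)\le2k\log q.$$
Apply (10) conditionally on $U_t$ and sum over $t$. This gives $\kappa(S^\circ)\ge2\log q/(5+\log q)$, which tends to 2. ∎

## 4 Comparison of Arbitrary Sources

### 4.1 A Necessary and Sufficient Condition

We take each alphabet of $T$ to have at least two letters, some possibly of probability zero.

**Theorem 4** *For finite-alphabet sources $S$ and $T$, the following are equivalent.*

1. *$\kappa(S)\le\kappa(T)$ on every connected MACFCS with full decoding.*
2. *$\kappa(S)\le\kappa(T)$ on every connected channel with perfect feedback.*
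3. *$S$ deals $T$ at rate one with leakage $\mathbf H(T)-\mathbf H(S)$.*

*For equal profiles, the third condition says that $S$ deals $T$ securely at rate one.*

Lemma 6 shows that the third condition implies the first, and the first implies the second. It remains to extract a dealing protocol from codes for a suitable channel.

### 4.2 From Codes to Dealing Protocols

Assume the second condition, and fix $0<\delta<1/2$. Choose $\nu$ so that the empirical law of $\nu$ independent draws from any law on $\mathcal T_1\times\mathcal T_2$ is within total variation $\delta$ of that law, with probability at least $1-\delta$.

Consider the following perfect-feedback channel with inputs $\mathbf x_i\in\mathcal T_i^m$.

1. It draws $\nu$ independent uniform positions. Let $G$ list these positions and the input pairs found there.
2. It *accepts* if the empirical law of those pairs is within $2\delta$ of $P_T$.
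3. It outputs $Y=(G,\mathbf x_1,\mathbf x_2)$ if it accepts, and $Y=G$ otherwise.

Constant input words deliver one symbol from each node without error, so the channel is connected.

To send $m$ symbols of $T$, transmit them uncoded until they are accepted, at most $m$ times. If all attempts fail, use $m$ constant words. A block whose joint type is within $\delta$ of $P_T$ is accepted with probability at least $1-\delta$ in each attempt. The other blocks have exponentially small probability. The mean number of channel uses per block is therefore at most $(1-\delta)^{-1}+o(1)$ as $m\to\infty$.

Applying the law of large numbers over many blocks, we can fix $m$ so large that
$$m\kappa(T)\le1+2\delta\qquad\text{and}\qquad \nu\log(m|\mathcal T_1||\mathcal T_2|)\le\delta m.$$
The second inequality ensures that $H(G)\le\delta m$ for every input law.

By hypothesis, $S$ has reliable deterministic $(k,n)$ codes with $n=\lfloor(1+3\delta)k/m\rfloor$. Put $N=nm$, so that $k\le N\le(1+3\delta)k$ for large $k$. We build an $(N,N)$ dealing protocol that uses only the first $k$ source symbols. It simulates channel use $j$ as follows.

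1. The nodes compute their input words. Node 1 draws and announces the positions, and the nodes exchange their symbols at those positions. Both now know $G_j$.
2. On acceptance, the $m$ coordinates of the input words become the next $m$ hands.
3. On rejection, node 1 draws and announces $m$ independent dummy hands with law $P_T$.

In either case, both nodes then know $Y_j$ and can continue.

The mean law is within $3\delta$ of $P_T$. Indeed, input words whose joint type is farther than $3\delta$ from $P_T$ are accepted with probability at most $\delta$, and dummy hands have exactly the right law.

Next, consider the $m$ hands of channel use $j$. By the chain rule, their contribution to $Ne_1$ is at least the entropy of $Y_j$ given node 2's view after step 1. Beyond $(S_2^k,Y^{j-1},G_j)$, that view contains only unused source symbols and earlier dummy hands, which are conditionally independent of $Y_j$. The contribution is therefore at least
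$$H(Y_j|S_2^k,Y^{j-1},G_j)\ge H(Y_j|S_2^k,Y^{j-1})-\delta m.$$
Summing over $j$ and using Fano's inequality gives
$$Ne_1\ge H(Y^n|S_2^k)-\delta N\ge kH(S_1|S_2)-\delta N-o(k).$$
The bound on $e_2$ is symmetric. Finally, the hands and $G^n$ determine $Y^n$, so
$$Ne_3=H(M^N)\ge H(Y^n)-\delta N\ge kH(S_1,S_2)-\delta N-o(k).$$
Letting $k\to\infty$ and then $\delta\to0$ yields protocols whose mean laws tend to $P_T$ and which satisfy $\liminf\mathbf e\ge\mathbf H(S)$. This is the third condition, and Theorem 4 is proved. ∎

## 5 Conclusion

On a connected finite MACFCS with full decoding, the common-part model describes the worst source with the given entropies. It is exact only for resolvable sources and where it meets the cut-set bound. In every other case, secure sampling gives a strictly better code, and dealing characterizes the order of sources over all channels. These results do not give a single-letter formula for the cost or for dealing rates. They also leave open the case of imperfect feedback in which only the destination must decode.
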